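# A Short Proof of the Characterization of KT-Pseudoinvex Nonsmooth Problems of Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Kim and Lee proved that a vector optimization problem in $R^n$, with finitely many locally Lipschitz objectives and inequality constraints, is KT-pseudoinvex exactly when all its generalized Kuhn–Tucker points are weakly efficient. Under a closedness assumption, ordinary Kuhn–Tucker points may be used instead. We give a short self-contained proof of their theorem in its full pointwise form. The first assertion follows from two substitutions in the inequality for a point of least norm. The second follows by intersecting a cone with a hyperplane. We also show that the closedness assumption does not depend on the objectives. If there are at least two feasible points, it cannot be replaced by any weaker condition on the constraints alone.

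**Mathematics Subject Classifications:** 90C29; 26B25

**Key words:** Invexity, Kuhn–Tucker point, Point of least norm, Weak efficiency

## 1. Introduction

Let $f=(f_1,\ldots,f_p)$ and $g=(g_1,\ldots,g_m)$ be locally Lipschitz maps on $R^n$. We study the *Vector Optimization Problem* (VOP)

$$\min\ f(x)\quad\text{subject to}\quad x\in S:=\{u: g_i(u)\leqq 0\ \ (i=1,\ldots,m)\}.$$

For one objective and differentiable data, Hanson [7] proved that invexity makes the Kuhn–Tucker conditions sufficient for a global minimum. Martin [8] identified the weaker property which is equivalent to this sufficiency, and Osuna-Gómez et al. [9] did the same for several differentiable objectives. The locally Lipschitz case is the main theorem of Sach, Kim and Lee [11, Theorem 4.1]. Related results for cone constraints were later obtained by Antczak and Studniarski [1].

The proof in [11] is the only earlier proof of this theorem known to us. It uses an alternative theorem obtained by separation, three lemmas on a family of cones in $R^{n+1}$, and two passages to the limit along sequences of multipliers. A variant [11, Remark 4.3] exchanges one of the lemmas for a second, nonhomogeneous alternative theorem.

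We work instead with two sets: the convex hull $C$ of the subdifferentials of the objectives, and the convex cone $K$ generated by those of the active constraints. The proof rests on two observations.

* If $v$ is the point of least norm of $C+\operatorname{cl}K$, then the constant map $-v$ is a kernel for KT-pseudoinvexity whenever any kernel exists.
* The cone $K$ is a hyperplane section of the cone in the closedness assumption. Under that assumption $K=\operatorname{cl}K$, so the two kinds of Kuhn–Tucker point are defined by the same inclusion.

The second observation removes the rescaling lemma and the limiting lemma of [11, Lemmas 4.1 and 4.3]. No sequence of multipliers occurs in our proof, and no separation or alternative theorem is quoted.

The tools are classical. The direction $-v$ is known as the multiobjective steepest descent direction; see Fliege and Svaiter [5] and, for the form used here, Attouch, Garrigos and Goudou [2]. For one differentiable function, a kernel parallel to the gradient was used by Ben-Israel and Mond [3]. The inclusions $0\in C+K$ and $0\in C+\operatorname{cl}K$, and the condition that $K$ be closed, appear in the work of Goberna and Kanzi [6] on convex semi-infinite problems. Our contribution is to reduce the theorem of [11] to these tools, in particular by identifying its closedness assumption with the closedness of $K$.

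Section 2 fixes the definitions, and Section 3 treats the point of least norm. Section 4 proves the main theorem and then examines the sharpness of its hypothesis. Section 5 applies the same argument to an arbitrary feasible set.

## 2. Preliminaries

The convex hull and the closure of a set $A$ are written $\operatorname{co}A$ and $\operatorname{cl}A$. We put
$$\operatorname{cone}A=\{0\}\cup\{\lambda a:\lambda\geqq0,\ a\in A\},$$
so that $\operatorname{cone}\emptyset=\{0\}$. Inequalities between vectors are componentwise. If $A_1,\ldots,A_r$ are nonempty compact convex sets, then

$$\operatorname{co}\bigcup_l A_l=\Big\{\sum_l\theta_la_l:\ a_l\in A_l,\ \theta_l\geqq0,\ \sum_l\theta_l=1\Big\}.\tag{2.1}$$

This set is compact, being a continuous image of a compact set.

The main proof needs only the basic property of the Clarke subdifferential of a locally Lipschitz function $\varphi$ [4, Proposition 2.1.2]: the set $\partial\varphi(x_0)$ is nonempty, compact and convex, and the Clarke directional derivative satisfies

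$$\varphi^0(x_0,\xi)=\max\{\langle a,\xi\rangle: a\in\partial\varphi(x_0)\}.\tag{2.2}$$

Fix $x_0\in S$, and let $J=\{1,\ldots,p\}$ and $I_0=\{i:g_i(x_0)=0\}$. Put

$$C=\operatorname{co}\bigcup_{j\in J}\partial f_j(x_0),\qquad B=\operatorname{co}\bigcup_{i\in I_0}\partial g_i(x_0),\qquad K=\operatorname{cone}B.$$

When $I_0=\emptyset$ we have $B=\emptyset$ and $K=\{0\}$. The point $x_0$ is *weakly efficient* if no $x\in S$ satisfies $f(x)<f(x_0)$. The remaining notions are also those of [11].

DEFINITION 2.1. We call $x_0$ a *Kuhn–Tucker point* if
$$0\in\sum_{j\in J}\mu_j\partial f_j(x_0)+\sum_{i\in I_0}\lambda_i\partial g_i(x_0)$$
for some $\mu_j\geqq0$, not all zero, and some $\lambda_i\geqq0$. We call it a *generalized Kuhn–Tucker point* if the same holds with $\operatorname{cl}K$ in place of the second sum.

Dividing by $\sum_j\mu_j$ and using (2.1), we can write these definitions as

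$$x_0\text{ is a Kuhn–Tucker point}\iff 0\in C+K,\tag{2.3}$$

$$x_0\text{ is a generalized Kuhn–Tucker point}\iff 0\in C+\operatorname{cl}K.\tag{2.4}$$

DEFINITION 2.2. A *kernel* at $x_0$ is a map $\eta:S\to R^n$ such that every $x\in S$ with $f(x)<f(x_0)$ satisfies

$$f_j^0(x_0,\eta(x))<0\quad(j\in J),\qquad g_i^0(x_0,\eta(x))\leqq0\quad(i\in I_0).\tag{2.5}$$

If a kernel exists, (VOP) is called *KT-pseudoinvex on $S$ at $x_0$*. If this is so for every $x_0\in S$, it is called *KT-pseudoinvex*.

DEFINITION 2.3. For $t\in R$ let
$$E_t=\operatorname{co}\Big[\bigcup_{j\in J}\big(\partial f_j(x_0)\times\{t\}\big)\ \cup\ \bigcup_{i\in I_0}\big(\partial g_i(x_0)\times\{0\}\big)\Big]\subset R^n\times R.$$
The *closedness assumption* holds at $x_0$ if $\operatorname{cone}E_t$ is closed for some $t\neq0$. *Condition* (CQ) holds at $x_0$ if $0\notin B$.

In [11] the set $E_t$ is written $\operatorname{co}D(x_0,t)$.

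## 3. An Explicit Solution of Convex Inequalities

PROPOSITION 3.1. *Let $C\subset R^n$ be nonempty, compact and convex, and let $L\subset R^n$ be a closed convex cone containing $0$. Then $C+L$ has a point $v$ of least norm, and*

$$\langle c,-v\rangle\leqq-\|v\|^2\quad(c\in C),\qquad\langle k,-v\rangle\leqq0\quad(k\in L).\tag{3.1}$$

*Proof.* The sum of a compact set and a closed set is closed, so $v$ exists. Let $h\in C+L$. Since $C+L$ is convex, the function $s\mapsto\|v+s(h-v)\|^2$ attains its minimum over $[0,1]$ at $s=0$. Its derivative there is therefore nonnegative, that is, $\langle h-v,v\rangle\geqq0$. Now take $h=c$ and $h=v+k$. □

REMARK 3.1. This is essentially [2, Proposition 1.7]. There the second inequality comes from Moreau's decomposition theorem, which the choice $h=v+k$ makes unnecessary.

## 4. Vector Optimization under Inequality Constraints

LEMMA 4.1. *At any $x_0\in S$,*
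$$\text{condition (CQ)}\ \Longrightarrow\ \text{closedness assumption}\ \Longrightarrow\ K\text{ is closed}.$$

*Proof.* Let $t\ne0$. A convex combination of the points generating $E_t$ has last coordinate zero exactly when it gives no weight to the points with last coordinate $t$. Hence

$$B=\{\xi:(\xi,0)\in E_t\},\qquad\text{and so}\qquad K=\{\xi:(\xi,0)\in\operatorname{cone}E_t\}.\tag{4.1}$$

The formula for $K$ proves the second implication.

Under (CQ), the formula for $B$ shows that the compact set $E_t$ does not contain the origin. Thus, if $s_le_l\to z$ with $s_l\geqq0$ and $e_l\in E_t$, the numbers $s_l$ are bounded. Along a subsequence $(s_l,e_l)\to(s,e)$ with $e\in E_t$, and $z=se\in\operatorname{cone}E_t$. □

We can now prove [11, Theorem 4.1].

THEOREM 4.1. *Let $f$ and $g$ be locally Lipschitz and let $x_0\in S$. Of the statements*

(a) *(VOP) is KT-pseudoinvex on $S$ at $x_0$,*

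(b) *$x_0$ is weakly efficient whenever it is a generalized Kuhn–Tucker point,*

(c) *$x_0$ is weakly efficient whenever it is a Kuhn–Tucker point,*

*the first two are always equivalent. All three are equivalent under the closedness assumption at $x_0$, and in particular under condition* (CQ) *at $x_0$.*

*Proof.* (a) ⇒ (b). Let $\eta$ be a kernel, and suppose that $f(x)<f(x_0)$ for some $x\in S$. By (2.2) and (2.5), the linear function $\langle\cdot,\eta(x)\rangle$ is negative on $C$ and nonpositive on $\operatorname{cl}K$. Hence $0\notin C+\operatorname{cl}K$, and by (2.4) $x_0$ is not a generalized Kuhn–Tucker point.

(b) ⇒ (a). Let $v$ be the point of least norm of $C+\operatorname{cl}K$. By (2.2) and (3.1),
$$f_j^0(x_0,-v)\leqq-\|v\|^2\quad(j\in J),\qquad g_i^0(x_0,-v)\leqq0\quad(i\in I_0).$$
If $f(x)<f(x_0)$ for some $x\in S$, then $v\neq0$ by (b) and (2.4). So $\eta\equiv-v$ is a kernel.

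Under either additional hypothesis, $K=\operatorname{cl}K$ by Lemma 4.1. By (2.3) and (2.4), statements (b) and (c) are then the same. □

Letting $x_0$ range over $S$ gives the global form of the result.

COROLLARY 4.1. *KT-pseudoinvexity of* (VOP) *is equivalent to the weak efficiency of all its generalized Kuhn–Tucker points. If the closedness assumption holds at every point of $S$, the word "generalized" may be deleted.*

REMARK 4.1. Two ideas are retained from [11]. One is the use of a constant kernel, which is obtained there by separation. The other is the deduction of $0\notin E_t$ from (CQ). The standard compactness argument that ends Lemma 4.1 replaces their citation of [10, Corollary 9.6.1].

The proof of the main theorem is now complete. The next result, which that proof does not use, shows that nothing was lost in passing from the closedness assumption to the closedness of $K$.

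PROPOSITION 4.1. *Fix a locally Lipschitz map $g$, a point $x_0\in S$ and an integer $p\geqq1$.*

1. *For every locally Lipschitz $f:R^n\to R^p$, the closedness assumption holds at $x_0$ if and only if $K$ is closed.*
2. *Suppose that $S\neq\{x_0\}$. Then statements* (a) *and* (c) *of Theorem 4.1 are equivalent for every such $f$ if and only if $K$ is closed.*

*Proof.* 1. One direction is in Lemma 4.1. For the other, let $K$ be closed. By (2.1),
$$\operatorname{cone}E_1=\{(\alpha c+k,\alpha):\alpha\geqq0,\ c\in C,\ k\in K\}.$$
Suppose that a sequence $(\alpha_lc_l+k_l,\alpha_l)$ of such points converges. Then $\alpha_l$ converges, and along a subsequence $c_l$ converges in $C$. Along this subsequence $k_l$ converges too, and its limit is in $K$. Hence $\operatorname{cone}E_1$ is closed.

2. If $K$ is closed, then (b) and (c) coincide, so (a) and (c) are equivalent by Theorem 4.1. Otherwise choose $w\in(\operatorname{cl}K)\setminus K$ and $y\in S\setminus\{x_0\}$. Put
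$$f_j(x)=-\langle w,x-x_0\rangle-M\|x-x_0\|^2\quad(j\in J),$$
with $M$ so large that $f(y)<0=f(x_0)$. The Clarke subdifferential of a continuously differentiable function consists of its gradient [4, Section 2.2], so $C=\{-w\}$. By (2.3) and (2.4), $x_0$ is a generalized Kuhn–Tucker point but not a Kuhn–Tucker point. As $x_0$ is not weakly efficient, (b) fails, and so does (a). However, (c) holds vacuously. □

EXAMPLE 4.1. Take the single constraint $g_1(x)=\|x\|+x_2$ on $R^2$ from [11, Example 4.2], and let $x_0=0$. Then $S=\{0\}\times(-\infty,0]$, the set $B$ is the closed unit disc with centre $(0,1)$, and $K=\{\xi:\xi_2>0\}\cup\{0\}$. With $p=1$, $w=(-1,0)$ and $M=1$, the construction above gives $f_1(x)=x_1-\|x\|^2$. For this problem (c) holds at the origin, while (a) and (b) fail there.

## 5. Vector Optimization over an Arbitrary Set

Now let $S$ be any nonempty subset of $R^n$, and let (VOP)′ be the problem of minimizing the locally Lipschitz map $f$ over $S$. Write $d_S$ for the distance to $S$. The Clarke tangent and normal cones at $x_0\in S$ are
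$$T_S(x_0)=\{\xi:d_S^0(x_0,\xi)=0\},\qquad N_S(x_0)=\{k:\langle k,\xi\rangle\leqq0\ \text{ for all }\xi\in T_S(x_0)\}.$$

Following [11], we call $x_0$ a *generalized stationary point* if $0\in C+N_S(x_0)$. We call (VOP)′ *KT-pseudoinvex on $S$ at $x_0$* if some map $\eta:S\to T_S(x_0)$ satisfies $f_j^0(x_0,\eta(x))<0$ for all $j\in J$ and all $x\in S$ with $f(x)<f(x_0)$. The next statement is the pointwise form of [11, Theorem 5.1].

THEOREM 5.1. *Problem* (VOP)′ *is KT-pseudoinvex on $S$ at $x_0$ if and only if $x_0$ is weakly efficient or is not a generalized stationary point.*

*Proof. Necessity.* If $x\in S$ and $f(x)<f(x_0)$, then $\langle\cdot,\eta(x)\rangle$ is negative on $C$ and nonpositive on $N_S(x_0)$. Hence $0\notin C+N_S(x_0)$.

*Sufficiency.* Let $v$ be the point of least norm of $C+N_S(x_0)$. By (2.2) we have $\partial d_S(x_0)\subset N_S(x_0)$, so (3.1) gives $d_S^0(x_0,-v)\leqq0$. The reverse inequality holds because $x_0$ minimizes $d_S$. Thus $-v\in T_S(x_0)$.

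By (3.1) again, $f_j^0(x_0,-v)\leqq-\|v\|^2$ for all $j\in J$. By hypothesis $v\ne0$ unless $x_0$ is weakly efficient. So $\eta\equiv-v$ has the required property. □

## References

1. Antczak, T. and Studniarski, M. (2021), Vector critical points and cone efficiency in nonsmooth vector optimization. *Taiwanese Journal of Mathematics* 25, 183–206.
2. Attouch, H., Garrigos, G. and Goudou, X. (2015), A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. *Journal of Mathematical Analysis and Applications* 422, 741–771. arXiv:1406.1694.
3. Ben-Israel, A. and Mond, B. (1986), What is invexity? *Journal of the Australian Mathematical Society, Series B* 28, 1–9.
4. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
5. Fliege, J. and Svaiter, B.F. (2000), Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research* 51, 479–494.
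6. Goberna, M.A. and Kanzi, N. (2017), Optimality conditions in convex multiobjective SIP. *Mathematical Programming* 164, 167–191. arXiv:1608.03115.
7. Hanson, M.A. (1981), On sufficiency of the Kuhn–Tucker conditions. *Journal of Mathematical Analysis and Applications* 80, 545–550.
8. Martin, D.H. (1985), The essence of invexity. *Journal of Optimization Theory and Applications* 47, 65–76.
9. Osuna-Gómez, R., Rufián-Lizana, A. and Ruiz-Canales, P. (1998), Invex functions and generalized convexity in multiobjective programming. *Journal of Optimization Theory and Applications* 98, 651–661.
10. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
11. Sach, P.H., Kim, D.S. and Lee, G.M. (2005), Generalized convexity and nonsmooth problems of vector optimization. *Journal of Global Optimization* 31, 383–403.
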